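# On the Speedup of Polynomial Preconditioning for Hermitian Matrices with Spectrum in Several Intervals

Claude

*Autonomous unpublished manuscript*

We ask by what factor a polynomial preconditioner of degree less than $l$ can reduce the number of steps of the minimal residual method, when the Hermitian coefficient matrix is known only to have its spectrum in a union of $m$ intervals that excludes the origin. We show that the factor which can be guaranteed for all such unions is $1+l/m$, up to absolute constants. For every union, we construct a positive definite polynomial preconditioner with which $O(1+mN/l)$ steps reach the worst-case residual of $N$ unpreconditioned steps, simultaneously for all $N$. Conversely, for all $l$ and $m\ge2$, we construct a union on which no real polynomial improves the asymptotic rate of convergence by more than a factor $O(1+l/m)$. For one positive and one negative interval, a parameter-free indefinite preconditioner always improves this rate by a factor of at least $l/4$. No bound of this kind holds for preconditioners that make the system definite.

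**Subject Classification:** AMS(MOS): 65F10, 65F08, 41A10, 30C85.

**Key words:** Indefinite Hermitian matrices, minimal residual method, polynomial preconditioning, asymptotic convergence factor, Green's function.

## 1. Introduction

Let $Ax=b$ be a linear system with a nonsingular Hermitian matrix $A$. In polynomial preconditioning, one picks a real polynomial $s$ of degree less than $l$ and iterates on

$$As(A)y=b,\qquad x=s(A)y. \tag{1}$$

A step of the minimal residual (MR) method [11] for (1) takes up to $l$ products with $A$, but no more inner products than an unpreconditioned step. The value of the technique therefore depends on how close to $l$ the reduction factor in the number of steps can be brought. We call this factor the speedup.

If the spectrum is enclosed in one positive interval, Chebyshev polynomials give the ideal asymptotic speedup $l$. For this classical case, see Rutishauser [13] and Johnson, Micchelli, and Paul [10]. For an indefinite matrix at least two intervals are needed, and two strategies have been proposed. Ashby, Manteuffel, and Saylor [1] studied polynomials, such as those of de Boor and Rice [4], that make $As(A)$ positive definite. Freund [7] proposed to keep $As(A)$ indefinite, and reduced the search for the best such polynomial to a nonsmooth optimization over a two-parameter family of Chebyshev approximation problems. His report gives no bound for the resulting speedup, and it defers the comparison of the two strategies.

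Related later work includes Schiefermayr's estimates [14] for the unpreconditioned convergence factor of two intervals, and the asymptotics of Eremenko and Yuditskii [6] for the approximation of the sign function on two fixed intervals. Henson and Morgan [9] construct and analyze preconditioners that aim at a definite spectrum. They also report an example in which this aim is very harmful. We are not aware of an earlier bound for the speedup that grows linearly with $l$ and is uniform in the intervals, even for two intervals. Uniformity matters, because in applications $l$ is moderate and the matrix is ill conditioned.

In this paper, we determine the order of the guaranteed speedup for every degree and every number $m$ of intervals. It is $1+l/m$. Thus polynomial preconditioning can always remove all but a fraction $O(m/l)$ of the steps, asymptotically, at the price of a factor $O(m)$ in matrix-vector products. For $l\ge m$, some spectra make this price unavoidable. The optimal order is reached within Freund's class, by an approximation to a regularized version of the absolute value preconditioner $|A|^{-1}$ of Vecharynski and Knyazev [15]. All results refer to exact arithmetic and to the worst case over the matrices with spectrum in the given intervals.

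The plan is as follows. Section 2 defines the speedup, and Section 3 contains two estimates for Green's functions. In Section 4, we construct the preconditioner. In Section 5, we construct spectra which show that its order of speedup is best possible. Section 6 treats two intervals, with an explicit constant, and Section 7 contains concluding remarks.

Throughout, $\Pi_n$ is the set of real polynomials of degree at most $n$, and $\|\cdot\|_K$ is the uniform norm on $K$. By $\mathcal S_m$ we denote the family of nonempty unions $S\subset\mathbb R\setminus\{0\}$ of at most $m$ compact intervals of positive length. The constants $C,C_0,C_1,\dots$, and those implied by $O(\cdot)$, $\lesssim$, and $\gtrsim$, are absolute.

## 2. The minimal residual method. Speedups

Let the spectrum of $A$ lie in $S\in\mathcal S_m$. The MR residuals satisfy

$$\frac{\|r_n\|_2}{\|r_0\|_2}\le E_n(S):=\min_{q\in\Pi_n,\ q(0)=1}\|q\|_S ,$$

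and for each $n$ equality holds for some such $A$ and some $r_0$ (see [8]). For (1), the set $S$ is replaced by $P(S)$, where here and in the sequel

$$P(\lambda):=\lambda s(\lambda).$$

We use standard potential theory [12]. For a finite union $K$ of intervals or circular arcs, $g_K(z,w)$ is the Green's function of $\hat{\mathbb C}\setminus K$ with pole $w$, extended by $0$ to $K$. With the equilibrium measure $\mu_K$,

$$g_K(z):=g_K(z,\infty)=\int\log|z-t|\,d\mu_K(t)-\log\operatorname{cap}K. \tag{2}$$

These functions decrease when $K$ grows. The Bernstein–Walsh inequality states that

$$|q(z)|\le\|q\|_K\,e^{ng_K(z)},\qquad q\in\Pi_n. \tag{3}$$

The asymptotic convergence factor is (see [5, 7])

$$\kappa(S):=\lim_{n\to\infty}E_n(S)^{1/n}=e^{-g_S(0)}.$$

**Definition.** *The speedup of $s\in\Pi_{l-1}\setminus\{0\}$ on $S$ is*

$$\gamma(s,S):=\frac{\log\kappa(P(S))}{\log\kappa(S)}=\frac{g_{P(S)}(0)}{g_S(0)}.$$

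The maximum principle gives $g_{P(S)}\circ P\le l\,g_S$, so that $0\le\gamma(s,S)\le l$. For $s=1$ the speedup is $1$. If $S$ contains points of both signs, then $s$ is an *indefinite* preconditioner in the sense of [7] when $s>0$ on $S$. We call $s$ *definite* when $P>0$ on $S$.

## 3. Two estimates for Green's functions

Fix $S\in\mathcal S_m$, write $g=g_S$, and set

$$h(\rho):=g(i\rho,-i\rho)\quad(\rho>0),\qquad h:=h(1),\qquad X:=2e^{h/8}.$$

**Lemma 1.**

a) *$g(x,i)\le h+\log2$ for $x\in\mathbb R$.*

b) *$h(Y)\le h+\log Y$ for $Y\ge1$.*

c) *$g(z)\le C_0\,g(i)$ for $|z|\le X^4$, where $C_0=576$.*

*Proof:* The map $\omega_Y(z)=(z+iY)/(z-iY)$ takes $S$ onto a subset $S_Y$ of the unit circle. By (2) and conformal invariance, $h(Y)=-\log\operatorname{cap}S_Y$ and

$$g(z,iY)=h(Y)+\int\log|\omega_Y(z)-t|\,d\mu_{S_Y}(t). \tag{4}$$

This gives a). For real $x,x'$ and $Y\ge1$, we have $|\omega_Y(x)-\omega_Y(x')|\ge|\omega_1(x)-\omega_1(x')|/Y$. Hence $\operatorname{cap}S_Y\ge(\operatorname{cap}S_1)/Y$, which is b).

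For c), let $Y=e^{h/2}$. We first show that $g(iY)\le12g(i)$. Harnack's inequality in the upper half-plane gives $g(iy')\le(y'/y)g(iy)$ for $y'\ge y>0$, and this settles the case $h<2$.

Let $h\ge2$. By (4), $g(iY,i)\ge h+\log(2/(Y-1))\ge h/2$. On the circle $|\omega_Y|=3$, Harnack's inequality gives $g\ge g(iY)/2$, while (4) and b) give $g(\cdot,iY)\le h(Y)+\log4\le3h$. The point $i$ lies outside this circle. By the maximum principle,

$$g(i)\ge\frac{g(iY)}{6h}\,g(i,iY)\ge\frac{g(iY)}{12}.$$

Finally, $g(x+iy)$ increases with $|y|$ by (2), and Harnack's inequality gives $g(x+iy)\le3g(iy)$ for $|x|\le y$. Since $X^4=16Y$, we obtain $g(z)\le3g(iX^4)\le48g(iY)$ for $|z|\le X^4$. ■

The next lemma is the argument by which Christiansen, Simon, and Zinchenko [3] prove their Totik–Widom bound, applied at the point $i$ instead of $\infty$.

**Lemma 2.** *For every $k\ge1$, there is a real polynomial $T$ of degree $k$ with only real zeros such that $\|T\|_S=1$ and*

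$$\log(2|T(i)|+1)\ge kg(i)-m(1+h).$$

*Proof:* Let $T$ be the Chebyshev polynomial of $S$, scaled to have norm $1$, and let $K=T^{-1}([-1,1])$. By [3, (1.3) and Theorems 2.2, 2.4], $K$ lies in the convex hull of $S$, we have $kg_K=\log|T+\sqrt{T^2-1}|$, and each gap of $S$ has $\mu_K$-measure at most $1/k$. By the Riesz decomposition and Lemma 1a),

$$g(i)-g_K(i)=\int_{K\setminus S}g(i,x)\,d\mu_K(x)\le\frac{m(1+h)}{k}.\qquad ■$$

## 4. A polynomial preconditioner for $m$ intervals

**Theorem 1.** *There is an absolute constant $C$ with the following property. For all $l,m\ge1$ and $S\in\mathcal S_m$, there is an $s\in\Pi_{l-1}$, positive on $\mathbb R$, such that*

$$E_n(P(S))\le E_N(S)\qquad\text{for all }N\ge1\text{ and }n\ge C\Bigl(1+\frac{mN}{l}\Bigr). \tag{5}$$

*In particular, $\gamma(s,S)\ge l/(Cm)$.*

*Proof:* The last statement follows from (5) as $N\to\infty$. Set $\nu=4C_0+2$ and $k=\lfloor l/(2\nu)\rfloor$. If $k\le5m$, then $l\lesssim m$ and we can take $s=1$. So let $k>5m$.

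*Step 1: Choice of a scale.* The function $kg(i\rho)-5m(1+h(\rho))$ is continuous in $\rho>0$. It tends to $-\infty$ as $\rho\to0$, since $0\notin S$. It tends to $+\infty$ as $\rho\to\infty$, by (2) and Lemma 1b). Thus it has a zero. After rescaling $S$, we may assume that the zero is $\rho=1$, so that

$$H:=kg(i)=5m(1+h). \tag{6}$$

Note that $e^{-H}\le X^{-4}\le1/16$. Let $T$ be as in Lemma 2. Its zeros are real, so $|T(iy)|$ increases with $y>0$. Lemma 2, Lemma 1c), and (3) give

$$|T(iy)|\ge e^{H/2}\quad(y\ge1),\qquad |T(z)|\le e^{C_0H}\quad(|z|\le X^4). \tag{7}$$

*Step 2: The preconditioner.* For real $x$, define

$$s(x):=\frac2\pi\int_1^\infty\Bigl|1-\frac{T(x)^\nu}{T(iy)^\nu}\Bigr|^2\,\frac{1}{x^2+y^2}\,\frac{y\,dy}{\sqrt{y^2-1}}. \tag{8}$$

The squared modulus is a real polynomial in $x$, of degree $2\nu k\le l$, that vanishes at $\pm iy$. Hence $s\in\Pi_{l-2}$, and clearly $s>0$ on $\mathbb R$. Without the squared modulus, the right-hand side of (8) would equal $s_0(x):=(1+x^2)^{-1/2}$.

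The polynomial $s$ may be large in the gaps of $S$, so we modify it there. Fix a compactly supported $C^2$ function $\chi:\mathbb R\to[-2,2]$ with $\chi(t)=t^\nu$ on $[-1,1]$. Define $\tilde s$ by (8) with $\chi(T(x))$ in place of $T(x)^\nu$. Then $\tilde s=s$ on $S$, and

$$\tilde s=s_0+\chi(T)\,b_1+\chi(T)^2\,b_2,$$

where, by (7), the functions $b_1,b_2$ and their first two derivatives are $O(e^{-\nu H/2}s_0)$. By (7) and Cauchy's estimates, $T'$ and $T''$ are $O(e^{C_0H})$ on $[-X^2,X^2]$. Since $\nu/2=2C_0+1$, the first two derivatives of $\tilde s-s_0$ are $O(X^{-4}s_0)$ there. Also $|\tilde s/s_0-1|\le8e^{-\nu H/2}$ on $\mathbb R$. Consequently,

$$|\tilde s/s_0-1|\le X^{-4}\ \text{ on }\mathbb R,\qquad |\tilde s'|\lesssim s_0^2,\quad|\tilde s''|\lesssim1\ \text{ on }[-X^2,X^2]. \tag{9}$$

Write $w=F(x):=x\tilde s(x)$, so that $F=P$ on $S$. By (9), $w^2\le5/4$ for all real $x$, and

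$$x=\frac{w}{\tilde s(0)}+O(w^2)\ \ (|x|\le1),\qquad w^2\gtrsim1\ \ (|x|\ge1),\qquad|1-w^2|\le\frac1X\ \ (|x|\ge X). \tag{10}$$

*Step 3: The unpreconditioned residual polynomial.* Let $Q\in\Pi_N$ satisfy $Q(0)=1$ and $\|Q\|_S=E_N(S)\le1$. We may assume that its zeros are real, since $|1-x\operatorname{Re}(1/t)|\le|1-x/t|$ for real $x$. Set $M=\lceil C_0Ng(i)/\log X\rceil$. By (6), $M\lesssim1+mN/l$. By (3) and Lemma 1c),

$$|Q(z)|\le X^M\quad(|z|\le X^4),\qquad E_N(S)\ge X^{-M}. \tag{11}$$

Write $Q=Q_1Q_2$, where $Q_1(x)=\prod_t(1-x/t)$ and $t$ runs through the zeros of $Q$ in $[-X^2,X^2]$. Jensen's formula and (11) show that there are at most $M$ of these, and that

$$\prod_t\max(1,1/|t|)\le X^M. \tag{12}$$

On $|z|=X^4$ we have $|Q_1|\ge1$. Hence $|Q_2|\le X^M$ on the disk $|z|\le X^2$, where $Q_2$ has no zeros. By Carathéodory's inequality, the $j$th Taylor coefficient of $\log Q_2$ has modulus at most $2MX^{-2j}\log X$. Using (10), separately for $|x|\le1$ and for $1\le|x|\le X$, we get

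$$\log|Q_2(x)|=\alpha_0w+O(Mw^2)\quad(|x|\le X),\qquad\alpha_0=O(M). \tag{13}$$

*Step 4: Transplanting the zeros.* Let $q_1(w)=\prod_t(1-w/F(t))$. In terms of divided differences,

$$1-\frac{F(x)}{F(t)}=\Bigl(1-\frac xt\Bigr)D_t(x),\qquad D_t(x):=\frac{F[x,t]}{\tilde s(t)}=1+x\,\frac{\tilde s[0,t]}{\tilde s(t)}+x^2\,\frac{\tilde s[0,x,t]}{\tilde s(t)}.$$

Let $|x|\le X$. By (9), $|F|\le2$ and $|F'|\lesssim s_0$ on $[-X^2,X^2]$. We use the first bound if $|x-t|\ge(1+|t|)/2$, and the second one otherwise. This gives $|F[x,t]|\lesssim s_0(t)$, and so $D_t(x)=O(1)$.

If $|x|\le1$, then $\tilde s[0,t]$ and $\tilde s[0,x,t]$ are $O(s_0(t))$. For $|t|\le2$, this is immediate from (9). For $|t|>2$, it follows from (9) and the identities $t\,\tilde s[0,t]=\tilde s(t)-\tilde s(0)$ and $t\,\tilde s[0,x,t]=\tilde s[x,t]-\tilde s[0,x]$.

By (10), we therefore have $D_t(x)=1+\alpha_tw+O(w^2)$ for all $|x|\le X$, with $\alpha_t=O(1)$. We combine this with (13) and the inequality $|1+u|\le e^{u+u^2/2}$. For some $C_1$, and some real $\alpha$ independent of $x$, we obtain

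$$|q_1(w)|\le|Q(x)|\,e^{\alpha w+C_1Mw^2}\quad(|x|\le X),\qquad|\alpha|\le C_1M. \tag{14}$$

By (12) and $X\ge2$, we can enlarge $C_1$ so that also $|q_1|\le X^{C_1M}$ on $[-2,2]$. Now set $n_1=\lceil2C_1M\rceil$, $n_2=\lceil(4C_1+1)M\rceil$, and

$$q(w):=q_1(w)\,(1-\alpha w/n_1)^{n_1}\,(1-w^2)^{n_2}.$$

Then $q(0)=1$ and $\deg q\lesssim M$. For $w^2\le5/4$, the second and third factors have modulus at most $e^{-\alpha w}$ and $e^{-n_2w^2}$, respectively.

Let $x\in S$ and $w=P(x)$. If $|x|\le X$, then (14) gives $|q(w)|\le|Q(x)|\le E_N(S)$. If $|x|\ge X$, then (10) and (11) give

$$|q(w)|\le X^{C_1M}e^{2C_1M}X^{-n_2}\le X^{-M}\le E_N(S).$$

This proves (5). ■

**Remark 1.** The polynomial (8) does not depend on $N$, so one preconditioner serves all tolerances. Since $s>0$ on $\mathbb R$, the matrix $s(A)$ is positive definite even if $S$ fails to contain the spectrum of $A$.

## 5. A family of hard spectra

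We now show that the factor $m$ in Theorem 1 cannot be reduced, however large $l$ is.

**Theorem 2.** *There is an absolute constant $C$ with the following property. For all $l\ge1$ and $m\ge2$, there is an $S\in\mathcal S_m$, containing points of both signs, such that*

$$\gamma(s,S)\le C\Bigl(1+\frac lm\Bigr)\qquad\text{for all }s\in\Pi_{l-1}\setminus\{0\}.$$

Since $\gamma\le l$, we may assume that $m$ exceeds any given absolute constant. We may also assume that $l\ge4m$, because the set for $l=4m$ serves for all smaller $l$.

The set consists of short intervals on widely separated scales, and we think of it as a ladder network, as in potential theory on trees (cf. [2]). It contains *blocks*, whose intervals can be merged only by a polynomial with many critical points on that scale. It also contains *rungs*, which penalize polynomials with many critical points on small scales.

We call $t(z):=-\log|z|$ the *depth* of $z$. Set

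$$j_1=\lceil2\log_2m\rceil,\qquad J=3j_1,\qquad t_j=2^j,\qquad\tau_j=4^{j_1-j}m,\qquad u_j=\tfrac12\tau_jt_j .$$

Let $j_0$ be the least integer $j\ge4$ with $\tau_j\le l$, and let $\tau=\tau_{j_0}$. Then $j_0<j_1$. For $j\ge j_1$, put $b_j=j-j_1+1$ and $M_j=\lfloor m/(4b_j^2)\rfloor$. For $j\ge4$, put

$$\delta_j=t_j^{-1/2}+\sum_{k\ge\max(j,j_1)}2^{j-k}b_k^{-2},\qquad\text{so that}\quad\sum_j\delta_j\lesssim1 .$$

Let $I(x,L)$ be the closed interval with endpoints $x$ and $(1-e^{-L})x$. The set $S$ is the union of the following intervals.

(i) For $j_0\le j\le J$, *rung* $j$ is $I(e^{-t_j},L_j)$ with $L_j=\frac23t_j(1+C_2\delta_j)$. The constant $C_2$ is fixed in Lemma 3.

(ii) For $j_1\le j<J$, *block* $j$ consists of the $M_j$ intervals $I(-e^{-t},mt_j)$ with $t=\frac54t_j+k\sigma_j$, $1\le k\le M_j$. Here $\sigma_j=t_j/(4m)\ge m/4$. These depths $t$ are at most $\frac{21}{16}t_j$.

(iii) If $j_0=4$, we add $I_0=[-1-(l/\tau)^2,\,-1]$.

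There are at most $J+\pi^2m/24\le m$ intervals. In case (iii), the formula for the Green's function of an interval gives

$$l\,g_{I_0}(0)\ge\tau,\qquad l\,g_{I_0}(z)\le2\tau\sqrt{|z+1|}. \tag{15}$$

Let $\Gamma_j$ be the circle of depth $\frac32t_j$. We first bound the unpreconditioned rate from below.

**Lemma 3.** *If $C_2$ is large enough, then $l\,g_S(0)\gtrsim1/m$, and $l\,g_S\gtrsim u_j$ on $\Gamma_j$ for $j_1\le j<J$.*

*Proof:* Give the endpoint $x$ of each interval $I(x,L)$ a weight $\beta_x$. The weight is $\frac34\tau_j$ for rung $j<J$, it is $\tau_J$ for rung $J$, and it is $4\tau_j/m$ for an interval of block $j$. Block $j$ has total weight at most $\tau_j/b_j^2$. All rungs and blocks of index at least $j$ together have weight at most $3\tau_j$. Set

$$\Psi(z)=u_J+\sum_x\beta_x\log|1-z/x|+\Theta(z),$$

where $\Theta=0$ if $j_0>4$.

If $j_0=4$, let $v(z)=g_{I_0}(z,0)+\log|z|$. This function is harmonic and nonnegative in $\mathbb C\setminus I_0$, it equals $\log|z|$ on $I_0$, and $v(0)\le\log8$. Take

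$$\Theta=C_3\,l\,\bigl(g_{I_0}-g_{I_0}(0)\bigr)-3\tau\bigl(v-v(0)\bigr).$$

Since $\sum_x\beta_xt(x)\lesssim u_4=8\tau$, we have $\Psi-\Theta\le3\tau\log|z|+O(\tau)$ for $|z|\ge1$. By (15), we can fix $C_3$ so that $\Psi\le0$ on $I_0$. Harnack's inequality and (15) give $|\Theta(z)|\lesssim\tau|z|$ for $|z|\le1/2$.

The function $U(t)=u_J+\sum_{\text{rungs}}\beta_x(t(x)-t)_+$ has slope $-\tau_j$ on $(t_{j-1},t_j)$, so $U(t_j)=u_j$. Let $z$ lie on rung $j$, in block $j$, or on $\Gamma_j$. The terms of index less than $j$ have $|z/x|\le e^{-t_j/4}$. Together with $\Theta$, they contribute $O(\tau e^{-t_j/4})=O(\tau_j)$ to $\Psi(z)$, because $\tau\le t_j^2\tau_j$.

For the other terms, we use $\log|1-z/x|\le(t(x)-t(z))_++\log2$, except that we use $\log|1-z/x|\le-L$ if $z\in I(x,L)$. The sum of $\beta_xt(x)$ over block $k$ is at most $3u_k/b_k^2$, and $u_k=2^{j-k}u_j$. Hence

$$\Psi\le u_j+O(\delta_ju_j)-\tfrac34\tau_jL_j=(O(1)-C_2)\,\delta_ju_j\quad\text{on rung }j,$$

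$$\Psi\le u_j+6u_j+O(\tau_j)-4\tau_jt_j=-u_j+O(\tau_j)\quad\text{on block }j.$$

The implied constants do not depend on $C_2$. For large $C_2$ and $m$, we conclude that $\Psi\le0$ on $S$.

Now $\Psi$ is harmonic in $\mathbb C\setminus S$, and $\Psi-(C_3+3)\,l\log|z|$ is bounded above near $\infty$. Thus $\Psi\le(C_3+3)\,l\,g_S$. At the origin, $\Psi(0)=u_J\ge1/(4m)$. On $\Gamma_j$, we have $\log|1-z/x|\ge(t(x)-t(z))_+-1$ for every $x$, and so

$$\Psi\ge U(\tfrac32t_j)-O(\tau_j)=\tfrac34u_j-O(\tau_j)\ge\tfrac12u_j .\qquad ■$$

*Proof of Theorem 2:* Fix $s$ and write $\bar g=g_{P(S)}$. We may assume that $0\notin P(S)$. Let $P'(z)=\Lambda\prod_\zeta(z-\zeta)$, and with $r=e^{-t}$ define

$$\psi(t)=\log\Bigl(|\Lambda|\,r\prod_\zeta(r+|\zeta|)\Bigr),\qquad p(t)=-\psi'(t)=1+\sum_\zeta\frac{r}{r+|\zeta|},\qquad V(t)=\max_{|w|\le e^{\psi(t)}}\bar g(w).$$

All three functions are nonincreasing, $1\le p\le l$, and $|P(z)|\le e^{\psi(t)}$ for $|z|\le e^{-t}$. It suffices to find an index $j$ with $j_1\le j<J$ and

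$$V(\tfrac32t_j)\lesssim u_j/m. \tag{16}$$

Indeed, Lemma 3 then gives $\bar g\circ P\lesssim(l/m)g_S$ on $\Gamma_j$. The function $\bar g\circ P$ is subharmonic and vanishes on $S$, so the same inequality holds at $0$.

We will use the following consequence of the maximum principle. If $K\subset P(S)$ is a finite union of intervals in $|w|<R$, then

$$\bar g\le g_K,\qquad\text{and}\qquad\bar g\le\frac{\max_{|w|=R}\bar g}{\min_{|w|=R}g_K}\;g_K\quad\text{in }|w|\le R. \tag{17}$$

*Step 1: We may assume that $p(0)\lesssim\tau$.* If $j_0>4$, then $p\le l<4\tau$. So let $j_0=4$, and normalize $\|P\|_{I_0}=1$.

If $|P(-1)|\le e^{-\tau}$, then $\bar g(0)\le g_{P(I_0)}(0)\lesssim e^{-\tau/2}\le e^{-2m}$. In this case the theorem follows from the first bound in Lemma 3.

Otherwise, since $P(0)=0$, there is an $x_0\in[-1,0]$ with $|P'(x_0)|\ge e^{-\tau}$. By (3), (15), and Cauchy's estimates, $\log|P'(z)|\le O(\tau\sqrt{1+|z|})$. Jensen's formula centered at $x_0$ shows that $P'$ has $O(\tau\sqrt r)$ zeros in $|z|\le r$ for every $r\ge1$. Summing over dyadic annuli gives $p(0)\lesssim\tau$.

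*Step 2: The rungs.* Let $I$ be rung $j$, let $r=e^{-t_j}$, and let $n_j$ be the number of $\zeta$ with $r/2\le|\zeta|\le2r$. Then $n_j\le3p(t_j)$. For each of these $\zeta$, the mean of $\log|x-\zeta|$ over $I$ is at least

$$\log\frac{|I|}{2e}\ge\log(r+|\zeta|)-L_j-3 .$$

For every other $\zeta$, we have $\log|x-\zeta|\ge\log(r+|\zeta|)-O(r/(r+|\zeta|))$ on $I$. Moreover, $P$ has at most $n_j+1$ monotone pieces on $I$, so $|P(I)|\ge(n_j+1)^{-1}\int_I|P'|$. The inequality between the arithmetic and geometric means yields

$$|P(I)|\ge e^{\psi(t_j)-\ell_j},\qquad\ell_j:=(n_j+1)L_j+C_4\,p(t_j).$$

Let $K\subset P(I)$ be an interval of exactly this length, and put $\Delta_j=\psi(t_{j-1})-\psi(t_j)$. By (2), $g_K\le\ell_j+3$ on $|w|\le e^{\psi(t_j)}$, and $g_K\ge\ell_j+\Delta_j$ on $|w|=e^{\psi(t_{j-1})}$. By (17) and Step 1,

$$V(t_{j_0})\le\ell_{j_0}+3\lesssim u_{j_0},\qquad V(t_j)\le\frac{\ell_j+3}{\ell_j+\Delta_j}\,V(t_{j-1})\quad(j_0<j\le J). \tag{18}$$

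Set $p_j=p(t_j-\sqrt{t_j})$ and $\theta_j=p_{j+1}/p_j\in(0,1]$. Since $t_j+\sqrt{t_j}\le t_{j+1}-\sqrt{t_{j+1}}$, each of the $n_j$ points contributes at least $1-4e^{-\sqrt{t_j}}$ to $p_j-p_{j+1}$. Hence $n_j\le p_j(1-\theta_j+O(\delta_j))$. Also,

$$\Delta_j\ge p_j\bigl(\tfrac12t_j-\sqrt{t_j}\bigr). \tag{19}$$

For $j>j_0$ we have $t_j\ge32$, and it follows that $(\ell_j+3)/(\Delta_j-3)\le\frac43(1-\theta_j)+O(\delta_j+1/p_j)$. So (18) gives

$$V(t_j)\le\Bigl(\frac{4(1-\theta_j)}{7-4\theta_j}+O(\delta_j+1/p_j)\Bigr)V(t_{j-1}).$$

The critical points of $4\theta^{1/6}(1-\theta)/(7-4\theta)$ solve $4\theta^2-29\theta+7=0$. Its maximum on $[0,1]$ is therefore attained at $\theta=1/4$ and equals $2^{-4/3}$. Thus the numbers $W_j=V(t_j)\,u_j^{-1}(p_{j+1}/\tau_j)^{1/6}$ satisfy

$$W_{j_0}\lesssim1,\qquad W_j\le\bigl(1+O(\delta_j+1/p_j)\bigr)W_{j-1}.$$

If $p_{j+1}\ge J$, the error terms up to index $j$ have a bounded sum, and $W_j\lesssim1$.

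Call block $j$ *resolved* if $p_j\ge M_j/4$. For large $m$, we have $M_j\ge m/(8b_j^2)\ge4J$ for every block. The bound for $W_{j-1}$ and (19) now give

$$V(t_{j-1})\lesssim u_j\,(4^{-b_j}b_j^2)^{1/6},\qquad\Delta_j\gtrsim mt_j/b_j^2,\qquad\text{if block }j\text{ is resolved.} \tag{20}$$

*Step 3: An unresolved block.* Suppose that block $j$ is not resolved, and write $\sigma=\sigma_j$. Then $p\le m/16$ on $[t_j,\infty)$, and fewer than $M_j/2$ of the $\zeta$ have depth at least $t_j$. So, for at least $M_j/2$ of the depths $t$ in (ii), no $\zeta$ has depth in $(t-\sigma/2,t+\sigma/2)$.

Fix such a $t$, and let $r=e^{-t}$ and $x\in[-r,-(1-1/m)r]$. Treating small and large $\zeta$ separately, and using $p(t-\sigma/2)\le m$ for the large ones, we find

$$\sum_\zeta\Bigl(1-\frac{|x-\zeta|}{|x|+|\zeta|}\Bigr)\le\sum_\zeta\frac{2\min(|x|,|\zeta|)}{|x|+|\zeta|}\le8me^{-\sigma/2}\le\frac12 .$$

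Therefore $|xP'(x)|\ge\frac12e^{\psi(t(x))}\ge\frac14e^{\psi(t)}$. It follows that the image $K_t$ of $I(-r,mt_j)$ has length at least $\frac14e^{\psi(t)-mt_j}$. Since $P$ is monotone on $[-r,-re^{-\sigma/2}]$, it also follows that

$$e^{\psi(t)}\ge|w|\ge e^{\psi(t)}\Bigl(\frac1{8m}-e^{-\sigma/2}\Bigr)\ge2e^{\psi(t+\sigma)}\qquad(w\in K_t). \tag{21}$$

Let $K$ be the union of these intervals $K_t$, and select one with $\mu_K(K_t)\le2/M_j$. We average the identity

$$g_K(w)=g_K(0)+\int\log|1-w/y|\,d\mu_K(y) \tag{22}$$

over $w\in K_t$. The left-hand side vanishes there. For $y\notin K_t$, the integrand is at least $-\log2$ by (21). For $y\in K_t$, its mean is at least $-mt_j-4$. Hence $g_K(0)\lesssim mt_j/M_j\lesssim b_j^2t_j$. Using (21) and (22) once more, we obtain

$$g_K(w)\lesssim b_j^2t_j\qquad\text{for }|w|\le e^{\psi(3t_j/2)}. \tag{23}$$

*Step 4: Proof of (16).* There are three cases.

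If block $j_1$ is not resolved, take $j=j_1$. By (17) and (23), $V(\frac32t_j)\lesssim t_j=2u_j/m$.

If the first unresolved block has index $j>j_1$, apply (17) to the set $K$ of Step 3, with $R=e^{\psi(t_{j-2})}$. Since $K$ lies in $|w|\le e^{\psi(t_{j-1})}$, we have $g_K\ge\Delta_{j-1}$ on $|w|=R$. By (23), and by (20) for block $j-1$,

$$V(\tfrac32t_j)\lesssim\frac{b_j^2t_j}{\Delta_{j-1}}\,V(t_{j-2})\lesssim\frac{u_j}{m}\,b_j^4\,(4^{-b_j}b_j^2)^{1/6}\lesssim\frac{u_j}{m}.$$

If all blocks are resolved, take $j=J-1$. Then $b_j=2j_1$ and $4^{-b_j}\le m^{-8}$, so (20) gives $V(\frac32t_j)\le V(t_{j-1})\lesssim u_j/m$. ■

Theorems 1 and 2, together with $\gamma(1,S)=1$ and $\gamma\le l$, give our main result.

**Corollary.** *There is an absolute constant $C$ such that, for all $l,m\ge1$,*

$$\frac1C\Bigl(1+\frac lm\Bigr)\le\inf_{S\in\mathcal S_m}\ \sup_{s\in\Pi_{l-1}\setminus\{0\}}\gamma(s,S)\le C\Bigl(1+\frac lm\Bigr).$$

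*The same holds if $s$ is required to be positive on $S$.*

## 6. The case of two intervals

The constant in Theorem 1 is large. In the setting of [7], namely

$$S=[c,d]\cup[a,b],\qquad c<d<0<a<b,$$

a different polynomial gives a small explicit constant.

**Theorem 3.** *Let $l\ge1$, and let $R\in\Pi_l$ be the best uniform approximation to $\operatorname{sgn}\lambda$ on $S$. Then $s(\lambda)=(R(\lambda)-R(0))/\lambda$ is an indefinite preconditioner, and*

$$\kappa(P(S))\le\kappa(S)^{l/4}.$$

The shape of $R$ described at the start of the proof is known. The idea of treating $R$ as two Chebyshev-type pieces, joined along a preimage of the imaginary axis, is taken from the representation in [6].

*Proof:* Let $\varepsilon\in(0,1)$ be the approximation error. Set $\alpha=1-\varepsilon$, $\beta=1+\varepsilon$, $K_\pm=\pm[\alpha,\beta]$, and $K=K_-\cup K_+$. Then $2g_K(w)=g_{[\alpha^2,\beta^2]}(w^2)$. For $w\ge\beta$, we have $(w^2-\beta^2)/(\beta^2-\alpha^2)\ge(w-\beta)/(\beta-\alpha)$. Hence

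$$g_{K_\pm}(w)\le2g_K(w)\qquad\text{for real }w\text{ with }\pm w\ge\alpha. \tag{24}$$

The error alternates at points $x_1<\dots<x_{l+2}$ of $S$. Let $k$ of them be negative. Then $1\le k\le l+1$, since otherwise $R+1$ or $R-1$ would have $l+1$ zeros. The $l+1$ differences $R(x_{i+1})-R(x_i)$ cannot alternate in sign, and this forces $R(x_k)=-\alpha$ and $R(x_{k+1})=\alpha$.

In both cases below, $R$ turns out to be increasing on $[x_k,x_{k+1}]$. Hence $x_k=d$, $x_{k+1}=a$, and $w_0:=R(0)\in(-\alpha,\alpha)$. It follows that $s>0$ on $S$. We have to show that $l\,g_S(0)\le4g_{R(S)}(w_0)$.

*Case 1: $k=l+1$ or, symmetrically, $k=1$.* For $k=l+1$, $(R+1)/\varepsilon$ is the Chebyshev polynomial of $[c,d]$ with norm $1$. So $R$ increases from $-\beta$ to $\infty$ on $[x_l,\infty)$. Its critical values are real, and thus the inverse of this restriction extends to an analytic function $\phi$ on $\mathbb C\setminus(-\infty,-\beta]$.

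The subharmonic function $l\,g_S\circ\phi$ vanishes on $R(S)$, and it is at most $l\,g_{[c,d]}\circ\phi=g_{K_-}$. By (24), it is at most $2g_{R(S)}$ along the cut, and this also holds near $\infty$. The maximum principle gives $l\,g_S(0)\le2g_{R(S)}(w_0)$.

*Case 2: $2\le k\le l$.* The $l-2$ points $x_2,\dots,x_{k-1},x_{k+2},\dots,x_{l+1}$ are zeros of $R'$. There is at most one further zero, and it is real. Since $R'>0$ just to the right of $x_{k-1}$ and just to the left of $x_{k+2}$, no zero lies between these two points. So $R$ increases from $-\beta$ to $\beta$ on $[x_{k-1},x_{k+2}]$.

The inverse of this restriction extends to a univalent function $\phi$ on $\Omega=\mathbb C\setminus\{w\in\mathbb R:|w|\ge\beta\}$, which maps the upper half-plane into itself. The curve $\Gamma=\phi(i\mathbb R)$ divides the plane into two regions $D_-\supset[c,d]$ and $D_+\supset[a,b]$, both symmetric about $\mathbb R$. Define $U=g_{K_\pm}\circ R$ on the closure of $D_\pm$. Then $U\circ\phi=\min(g_{K_-},g_{K_+})$, so $U$ is continuous, and it is superharmonic near $\Gamma$.

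For $\pm\operatorname{Re}w>0$, the number $n_\pm$ of solutions of $R(z)=w$ in $D_\pm$ does not depend on $w$. Exactly one solution crosses $\Gamma$ when $w$ crosses $i\mathbb R$. Therefore $n_-+n_+=\deg R+1$. By alternation, every interior point of $K_-$ has at least $k-1$ preimages in $[c,d]$, and every interior point of $K_+$ has at least $l+1-k$ preimages in $[a,b]$.

This leaves a total of at most $\deg R+1-l\le1$ further preimages. Such a preimage is real by symmetry, and it does not lie in $(d,a)$. By (2), the Riesz measure of $U$ in $(D_-\cup D_+)\setminus S$ therefore has mass at most $\deg R+1-l$ and is carried by $\mathbb R\setminus[c,b]$. We add the mass $l-\deg R$ at $\infty$, and obtain a measure $\mu$ of mass at most $1$. The minimum principle in $\mathbb C\setminus S$ yields

$$v:=l\,g_S-\int g_S(\cdot,y)\,d\mu(y)\le U.$$

The function $v\circ\phi$ is subharmonic in $\Omega\setminus K$ and is at most $\min(g_{K_-},g_{K_+})$. By (24) and the maximum principle, $v\circ\phi\le2g_K$. In particular, $v(0)\le2g_K(w_0)$. Since $R(S)=K$, it remains to show that

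$$g_S(0,y)\le2g_K(w_0)\qquad\text{for }y\in(\mathbb R\cup\{\infty\})\setminus[c,b]. \tag{25}$$

Send $y$ to $\infty$ by an automorphism of the upper half-plane and apply (2). This shows that $g_S(\cdot,y)=\operatorname{Re}\Phi$, where $\Phi$ is analytic in the upper half-plane, $0\le\operatorname{Im}\Phi\le\pi$, and $\operatorname{Im}\Phi$ is constant on $[d,a]$. In the first quadrant, consider

$$G(w)=\Phi(\phi(w))+\overline{\Phi(\phi(-\bar w))}.$$

We have $|\operatorname{Im}G|\le\pi$. Moreover, $G$ is real on $[0,\alpha]$ and on the imaginary axis, and it is purely imaginary on $[\alpha,\beta)$.

The substitution $2w^2=\alpha^2+\beta^2-(\beta^2-\alpha^2)\cosh\eta$ maps the half-strip $\operatorname{Re}\eta>0$, $-\pi<\operatorname{Im}\eta<0$ onto the first quadrant, and $\operatorname{Re}\eta=2g_K(w)$. By reflection in both axes, $G$ becomes an analytic map of the strip $|\operatorname{Im}\eta|<\pi$ into itself that fixes $0$. The Schwarz lemma gives $G\le\eta$ for real $\eta>0$. At $w=|w_0|$ this reads

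$$g_S(0,y)+g_S(\phi(-w_0),y)\le2g_K(w_0),$$

and (25) follows. ■

**Remark 2.** Up to a constant factor, this $s$ is the member of Freund's family [7, (50)] with weight $1$ and level $-(1+w_0)/(1-w_0)$. It is obtained from a single linear Chebyshev approximation problem, with no parameter search. Theorem 3 also shows that the convergence factor of Freund's optimal indefinite preconditioner satisfies $\kappa(S)^l\le\kappa_{opt}\le\kappa(S)^{l/4}$ for all $l$ and all $a,b,c,d$.

Definite preconditioners admit no such guarantee. They can even be arbitrarily slower than no preconditioning.

**Proposition.** *Fix $l\ge2$, and let $S_\epsilon=[-2\epsilon,-\epsilon]\cup[\epsilon,1]$. The supremum of $\gamma(s,S_\epsilon)$ over all definite $s\in\Pi_{l-1}$ tends to $0$ as $\epsilon\to0$.*

*Proof:* Let $\epsilon\le1/2$ and normalize $\|P\|_{[\epsilon,1]}=1$. Then $|P''|\le B$ on $[-1,1]$, where $B$ depends only on $l$. Since $P(\pm\epsilon)>0=P(0)$, the polynomial $P$ has a nonpositive local minimum in $(-\epsilon,\epsilon)$. Hence $P(\epsilon)\le2B\epsilon^2$. For small $\epsilon$, we get $P(S_\epsilon)\supset[2B\epsilon^2,1]$, and so $g_{P(S_\epsilon)}(0)\lesssim\sqrt B\,\epsilon$. On the other hand, Harnack's inequality in $|z|<\epsilon$ gives

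$$3g_{S_\epsilon}(0)\ge g_{S_\epsilon}(i\epsilon/2)\ge g_{[-2\epsilon,1]}(i\epsilon/2)\gtrsim\sqrt\epsilon .\qquad ■$$

## 7. Conclusions

For Hermitian matrices with spectrum in $m$ intervals, the speedup that real polynomial preconditioners of degree less than $l$ can guarantee is of exact order $1+l/m$. The order is attained by preconditioners that preserve the signs of the eigenvalues, and the corresponding bound on the number of MR steps holds at every tolerance. For one positive and one negative interval, the indefinite strategy always achieves at least a quarter of the ideal asymptotic speedup, whereas the definite strategy has no uniform guarantee at any fixed degree. We have not determined the best constants. In particular, the constant proved for the polynomial (8) is too large to predict its practical performance.
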